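# The Critical Guidance Scale Is One Half: A Phase Diagram for Continuous-Time Diffusion Sampling with Exact Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion models combine the conditional and unconditional scores with weights $\eta$ and $1-\eta$. We determine which guidance scales $\eta$ bring the samples to the support of the target class, and how fast. We work in continuous time with exact scores, a constant scale, and a constant level $\kappa\ge0$ of sampler noise, where $\kappa=0$ is DDIM and $\kappa=1$ is DDPM. The data may be any distribution with finite second moment in which the target class has positive probability.

For $\eta>1/2$, samples converge to the target support almost surely. For $0<\eta<1/2$ and every pair of classes with disjoint compact supports, a positive fraction of samples stays in the gap between the classes. At $\eta=1/2$, DDPM is the only sampler in the family that always succeeds.

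A second transition occurs at $\eta_*=\max\{1,\kappa\}/(1+\kappa)$. For $1/2<\eta<\eta_*$, the worst-case distance to the support decays with the noise level at the exact exponent $(2\eta-1)/(\eta+\eta_*-1)<1$, and positive mass can collapse onto a point that the data do not charge. For $\eta\ge\eta_*$, the output is always absolutely continuous with respect to the conditional distribution. If also $\eta>1/2$, the exponent is one, and the relative entropy obeys a dimension-free bound with an optimal constant.

## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021b) are usually steered toward a class by classifier or classifier-free guidance (Dhariwal & Nichol, 2021; Ho & Salimans, 2022). With exact scores the two methods coincide. Both are governed by a guidance scale $\eta$, where $\eta=0$ gives unconditional sampling and $\eta=1$ gives conditional sampling. At other scales the sampler does not in general reverse a noising process, so standard convergence theory does not describe it.

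Zhan, Li & Sugiyama organized the study of $\eta$ around two questions. Does the sampler recover the target data manifold? How far is its output from the target conditional distribution? Because the true guidance term is hard to analyze, they replaced it with a linear geometric term and assumed log-concave classes on orthogonal subspaces. For that model they bounded the distance to the manifold by $\mathcal O(e^{-\eta}+1/\eta)$ and the Wasserstein error by a quantity that does not vanish. They left nonlinear manifolds open.

We answer both questions for the true guidance term, with no assumption on the shape of the classes. We use exact scores, continuous time and constant parameters. We assume only that the data have a finite second moment and that the target class has probability $w>0$. The answer depends on the sampler noise $\kappa$ through the single number

$$\eta_*=\frac{\max\{1,\kappa\}}{1+\kappa}\in\left[\tfrac12,1\right],$$

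which is $1$ for DDIM and $1/2$ for DDPM. Table 1 summarizes it, with $\sigma$ denoting the current noise level.

**Table 1: The phase diagram.** The constants $\beta$ and $\lambda$ are given in (2) and (3).

| Scale | Target support reached almost surely? | Worst-case rate | Output distribution |
|---|---|---|---|
| $0<\eta<\frac12$ | No, for all disjoint compact classes | No convergence | Positive mass off the data |
| $\eta=\frac12$ | For all data if and only if $\kappa=1$ | Not studied | Absolutely continuous if $\kappa=1$ |
| $\frac12<\eta<\eta_*$ | Yes | $\sigma^\beta$, with $\beta<1$ | Can have an atom where the data have none |
| $\eta\ge\eta_*$, $\eta>\frac12$ | Yes | $\sigma$ | $\mathrm{KL}\le\lambda\log\frac1w$ plus initialization error |

Under the assumptions above, we make four contributions.

1. We show that the critical scale for manifold recovery is $1/2$ at every noise level $\kappa$, and we settle the critical case (Theorem 5). For DDPM and disjoint compact classes, the success probability below the threshold tends to $w^{1-2\eta}$ as the time horizon grows (Proposition 7).
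2. We compute the exact worst-case recovery exponent for every $\eta>1/2$ (Theorem 6). For DDIM it is $\min\{1,2-1/\eta\}$.
3. We identify $\eta_*$ as the threshold for absolute continuity of the output, and we find the best constant in the accompanying relative entropy bound (Theorem 8).
4. We show that $\eta>1/2$ still gives mean-square recovery for conditions of probability zero, provided that the target support is compact and lies in the data support (Theorem 10).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 builds the Lyapunov functions behind the upper bounds. Section 5 presents the main results, Section 6 treats conditions of probability zero, and Section 7 concludes. The appendices contain the remaining proofs.

## 2 Related Works

**Support recovery:** Pidstrigach (2022) showed that unguided diffusion models detect the data manifold. Alieva et al. (2026) gave rates for smooth compact manifolds under a pointwise relative score error, using a power of the noisy density as a Lyapunov function. Guidance does not in general satisfy their error condition.

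For guided models, Chidambaram et al. (2024) treated one-dimensional mixtures. The closest result is that of Cao et al. (2026). They prove recovery for $\eta\ge1$ when the classes have disjoint, compact, convex supports with nonempty interior and the target density is bounded below. They also cover fine discretizations, and they conjecture that convexity can be removed. Theorem 5 confirms this for the continuous-time samplers in the almost-sure sense, removes the other geometric assumptions, and finds the full range of scales.

**The guided distribution:** Bradley & Nakkiran (2024) showed that guidance does not sample the tilted density $p(x)p(y\mid x)^\eta$. Gaussian and Gaussian-mixture models are analyzed by Wu et al. (2024), Pavasovic et al. (2025) and Pfrommer et al. (2026). Skreta et al. (2025) and Jiang & Ma (2026) describe the effect of guidance through integrals along trajectories.

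**Martingale methods:** Li & Jiao (2025) used the martingale property of the reciprocal classifier probability under conditional DDPM. Xu et al. (2026, Proposition 4.2) computed the drift of the log-classifier under guided DDPM, in which the factor $2\eta-1$ appears. They derived likelihood-ratio and relative entropy bounds for densities bounded above and below on a common box. Their drift formula is the case $\kappa=1$ of (8) below, and our proof of Proposition 7 uses the same change of measure.

For $\eta\ge1$ and $\kappa\in\{0,1\}$, such trajectory formulas already yield upper bounds on the guided density, and we do not claim these as new. To our knowledge, the two sharp thresholds for general samplers and the recovery exponent have not appeared before.

## 3 Background

### 3.1 Data

Let $\mu_0$ be the data distribution on $\mathbb R^D$, let $\mu_1$ be the target conditional distribution, and let $\mu_2$ be the distribution of the remaining classes.

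**Assumption I.** *We have $\mu_0=w\mu_1+(1-w)\mu_2$ with $w\in(0,1)$, and $\mu_0$ has a finite second moment.*

A *dataset* is a triple $(w,\mu_1,\mu_2)$ satisfying Assumption I. We write $\mathcal M_i=\operatorname{supp}\mu_i$ and $d_i(x)=\operatorname{dist}(x,\mathcal M_i)$. We call $\mathcal M_1$ the target data manifold, although it can be any closed set. The classes may overlap.

### 3.2 Guided Samplers

Run the Ornstein–Uhlenbeck forward process up to time $T>0$, and multiply the state at time $t$ by $e^t$. The noisy densities become $p_i^\sigma=\mu_i*\mathcal N(0,\sigma^2I_D)$ with $\sigma^2=e^{2t}-1$. We index generation by $s\in[0,\infty)$, with $\sigma=\sigma_s=\sigma_0e^{-s}$ and $\sigma_0^2=e^{2T}-1$.

**Definition 1** (Guided sampler). For $\eta>0$ and $\kappa\ge0$, let $X_0\sim\mathcal N(0,e^{2T}I_D)$ and

$$dX_s=F(s,X_s)\,ds+\sqrt{2\kappa}\,\sigma\,dB_s,\qquad F=(1+\kappa)\sigma^2\big(\eta\nabla\log p_1^\sigma+(1-\eta)\nabla\log p_0^\sigma\big).\tag{1}$$

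The case $\kappa=0$ is the guided probability flow ODE, or DDIM (Song et al., 2021a). The case $\kappa=1$ is the guided reverse SDE, or DDPM. Other values vary the amount of Langevin noise, as in Karras et al. (2022).

Let $\rho_s$ be the law of $X_s$, and put $K_s=\mathrm{KL}(\rho_s\|p_1^{\sigma_s})$. The initialization error is $\varepsilon_T=K_0$. By convexity of relative entropy,

$$\varepsilon_T\le\frac1{2\sigma_0^2}\int\|z\|^2d\mu_1+\frac D{4\sigma_0^4}.$$

We use the abbreviations

$$\theta=1+\kappa,\qquad\bar\eta=1-\eta,\qquad P=\theta\eta-1,\qquad Q=\theta\eta-\kappa.$$

Then $P+Q=\theta(2\eta-1)$, and $\eta\ge\eta_*$ holds exactly when $P,Q\ge0$. For $\eta>1/2$, define

$$\beta=\min\Big\{1,\frac{2\eta-1}{\eta+\eta_*-1}\Big\}=\min\Big\{1,\frac{P+Q}{\max\{P,Q\}}\Big\}.\tag{2}$$

If also $\eta\ge\eta_*$, define

$$\lambda=\frac{(\eta-1)^2}{\big(\sqrt{\eta_*(\eta-\eta_*)}+\sqrt{(1-\eta_*)(\eta+\eta_*-1)}\big)^2}=\frac{\theta^2\bar\eta^2}{(\sqrt{\kappa Q}+\sqrt P)^2},\tag{3}$$

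with $\lambda=0$ when $\eta=1$. We will use the identities

$$\kappa Q-P=(1-\kappa)\theta\bar\eta,\qquad\kappa P-Q=(\kappa-1)\theta\eta.\tag{4}$$

Constants $C$ may depend on the data and on $D,\eta,\kappa,T$, but not on $s$.

## 4 Geometric Structure of the Guided Dynamics

At small noise, the conditional score pulls toward $\mathcal M_1$ with strength about $\eta d_1$. The unconditional score acts with strength about $|1-\eta|d_0$, and $d_0\le d_1$. The first force dominates in every configuration exactly when $\eta>1/2$.

This picture fails near points with several nearest neighbors, where the two pulls are averages and may cancel. We therefore replace distances by smooth potentials and use entropy to control the exceptional points. Throughout this section, $\mu_0$ and $\mu_1$ are any two distributions with finite second moments.

### 4.1 Smoothed Distance Functions

Define

$$\Phi_i(s,x)=-\log\int e^{-\|x-z\|^2/(2\sigma^2)}d\mu_i(z)\ge0.$$

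Let $\pi_i$ be the posterior distribution, proportional to $e^{-\|x-z\|^2/(2\sigma^2)}\mu_i(dz)$, and let $m_i$ be its mean. Put

$$a_i=\frac{x-m_i}\sigma,\qquad V_i=\frac{\operatorname{tr}\operatorname{Cov}(\pi_i)}{\sigma^2},\qquad b=a_1-a_0,\qquad\ell=\Phi_1-\Phi_0=\log\frac{p_0^\sigma}{p_1^\sigma}.$$

Under Assumption I the classifier is $q=we^{-\ell}\le1$, so $\ell\ge-\log(1/w)$.

**Lemma 1.** *We have $\sigma\nabla\Phi_i=a_i$, $\ \sigma^2\Delta\Phi_i=D-V_i$ and $\partial_s\Phi_i=\|a_i\|^2+V_i$. Moreover,*

$$\frac{d_i^2}{\sigma^2}\le\|a_i\|^2+V_i\le2\Phi_i\le\frac1{\sigma^2}\int\|x-z\|^2d\mu_i(z).\tag{5}$$

*Proof.* The identities follow by differentiating under the integral. The first inequality holds because $\|a_i\|^2+V_i=\sigma^{-2}\int\|x-z\|^2d\pi_i$. The second follows from $\Phi_i=\frac12(\|a_i\|^2+V_i)+\mathrm{KL}(\pi_i\|\mu_i)$. The third is Jensen's inequality. $\square$

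The drift is therefore

$$F=-\theta\sigma(a_1-\bar\eta b)=-\theta\sigma(a_0+\eta b).$$

It is smooth, and (5) gives $\|F\|\le C(1+\|x\|)$ uniformly in $s$. Hence (1) has a unique global solution with moments of all orders, and $\mathbb E\|X_s\|^2\le Ce^{Cs}$. Each $\rho_s$ has full support: for $\kappa=0$ the flow is a diffeomorphism, and for $\kappa>0$ Girsanov's theorem applies. By (5), we may take expectations in Itô's formula for $\Phi_i$.

**Lemma 2.** *Let $\mathcal L=\partial_s+F\cdot\nabla+\kappa\sigma^2\Delta$. Then $\operatorname{div}F=\theta(\eta V_1+\bar\eta V_0-D)$, and*

$$\mathcal L\Phi_1=-\kappa\|a_1\|^2+\theta\bar\eta\langle a_1,b\rangle+(1-\kappa)V_1+\kappa D,\tag{6}$$

$$\mathcal L\Phi_0=-\kappa\|a_0\|^2-\theta\eta\langle a_0,b\rangle+(1-\kappa)V_0+\kappa D,\tag{7}$$

$$\begin{aligned}\mathcal L\ell&=(1-\kappa)\big(\langle a_1,b\rangle+V_1-V_0\big)-Q\|b\|^2\\&=(1-\kappa)\big(\langle a_0,b\rangle+V_1-V_0\big)-P\|b\|^2.\end{aligned}\tag{8}$$

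*Proof.* Lemma 1 and the two expressions for $F$ give the divergence, (6) and (7). Subtract (7) from (6) and use $a_1=a_0+b$ to obtain (8). $\square$

### 4.2 Entropy Controls the Posterior Variances

The variances $V_i$ can be of order $\sigma^{-2}$ near points with several nearest neighbors. However, the flow expands volume at those points, so a sample cannot spend much time there. The next lemma makes this precise. It is in the spirit of the relation between entropy and denoising error (Guo et al., 2005). Let $\mathrm H$ denote differential entropy.

**Lemma 3.** *Let $\psi=0$, or let $\psi=a_1-cb$ for a constant $c$. Then*

$$\mathrm H(X_0)+\int_0^S\mathbb E\big[\operatorname{div}F+\kappa(2\sigma\operatorname{div}\psi-\|\psi\|^2)\big]ds\le\mathrm H(X_S)\le C(1+S).\tag{9}$$

*In particular, if $0<\eta<1$, then $\int_0^S\mathbb E[V_0+V_1]\,ds\le C(1+S)$.*

The proof is in Appendix A.

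### 4.3 Lyapunov Functions

**Proposition 4.** *Let $\eta>1/2$.*

*(a) If $\eta\ge\eta_*$, then $K_s+\lambda\,\mathbb E\ell(s,X_s)\le(1+\lambda)\varepsilon_T$ for all $s$.*

*(b) There are $i\in\{0,1\}$ and $c\ge0$, with $c>0$ if $i=0$, such that $W=\Phi_i+c\ell$ satisfies*

$$\mathbb EW(S,X_S)\le C(1+S)+2(1-\beta)\int_0^S\mathbb E\Phi_i(s,X_s)\,ds.\tag{10}$$

*Proof.* (a) We have

$$K_s=\mathbb E\Phi_1-\mathrm H(X_s)+\tfrac D2\log(2\pi\sigma^2).\tag{11}$$

Put $U=\langle a_1,b\rangle+V_1-V_0$. For $\psi=a_1-cb$, Lemma 1 gives

$$2\sigma\operatorname{div}\psi-\|\psi\|^2=2(D-V_1)-\|a_1\|^2+2cU-c^2\|b\|^2.$$

Insert (6) and (9) into (11). The terms in $D$ and $\|a_1\|^2$ cancel, and the variances survive only through $U$. Adding $\lambda$ times (8) gives

$$\big[K_s+\lambda\mathbb E\ell\big]_{s=0}^{s=S}\le\int_0^S\mathbb E\Big[\big(\theta\bar\eta+\lambda(1-\kappa)-2\kappa c\big)U+(\kappa c^2-\lambda Q)\|b\|^2\Big]ds.$$

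If $\kappa=0$, then $\lambda=-\bar\eta$, and the integrand is $-\lambda Q\|b\|^2\le0$. If $\kappa>0$, put $\Sigma=\sqrt{\kappa Q}+\sqrt P$ and $c=\theta\bar\eta\sqrt{Q/\kappa}/\Sigma$. Then $\kappa c^2=\lambda Q$, and (4) gives

$$\theta\bar\eta+\lambda(1-\kappa)=\theta\bar\eta\Big(1+\frac{\sqrt{\kappa Q}-\sqrt P}\Sigma\Big)=2\kappa c.$$

So the integrand vanishes. Finally, $\mathbb E\ell(0,X_0)=K_0-\mathrm{KL}(\rho_0\|p_0^{\sigma_0})\le\varepsilon_T$.

(b) If $\eta\ge\eta_*$, take $i=1$ and $c=\lambda$. The claim follows from (a), (11) and the upper bound in (9).

Now let $1/2<\eta<\eta_*$, which forces $\eta<1$ and $\kappa\neq1$.

If $\kappa<1$, then $P<0<Q$. Take $i=1$ and $c=\theta\bar\eta/(1-\kappa)$. By (6) and (8), the part of $\mathcal LW$ that is quadratic in $(a_1,b)$ is

$$-\kappa\|a_1\|^2+2\theta\bar\eta\langle a_1,b\rangle-cQ\|b\|^2\le\Big(-\kappa+\frac{(1-\kappa)\theta\bar\eta}Q\Big)\|a_1\|^2=-\frac PQ\|a_1\|^2.$$

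If $\kappa>1$, then $Q<0<P$. Take $i=0$ and $c=\theta\eta/(\kappa-1)$. By (7) and (8), the quadratic part is

$$-\kappa\|a_0\|^2-2\theta\eta\langle a_0,b\rangle-cP\|b\|^2\le\Big(-\kappa+\frac{(\kappa-1)\theta\eta}P\Big)\|a_0\|^2=-\frac QP\|a_0\|^2.$$

In both cases the final coefficient is $1-\beta$. By (5),

$$\mathcal LW\le2(1-\beta)\Phi_i+C(V_0+V_1+1).$$

Take expectations, integrate, and apply Lemma 3. $\square$

## 5 Main Results: Analysis of the Guidance Scale

All results in this section concern the sampler (1) under Assumption I. Unless stated otherwise, they hold for every $T>0$ and $\kappa\ge0$.

### 5.1 Estimating the Target Data Manifold

Write $d_{12}=\operatorname{dist}(\mathcal M_1,\mathcal M_2)$.

**Theorem 5** (Critical scale).

*(a) Suppose that $\eta>1/2$, or that $(\eta,\kappa)=(1/2,1)$. For every dataset, $X_s$ converges almost surely to a point $X_\infty\in\mathcal M_1$.*

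*(b) Suppose that $0<\eta<1/2$. For every dataset with $\mathcal M_1,\mathcal M_2$ compact and disjoint, and every $\delta>0$, with positive probability*

$$|d_1(X_s)-(1-\eta)d_{12}|+|d_2(X_s)-\eta d_{12}|<\delta\quad\text{for all large }s.$$

*(c) Suppose that $\eta=1/2$ and $\kappa\ne1$. There is a dataset with $\mathcal M_1,\mathcal M_2\subset\mathbb R$ compact and disjoint on which $X_s$ converges to the midpoint of the gap with positive probability.*

*Proof sketch.* For $\eta>1/2$, Proposition 4 makes the drift integrable in time. For $\eta<1/2$, the potential $\eta d_1^2+(1-\eta)d_0^2$ has a local minimum inside the gap, which traps some samples. The full proof is in Appendices B.1, C and D.3.

*Remark 1.* For disjoint compact classes, the tilted density $p_0^\sigma q^\eta$ concentrates on $\mathcal M_1$ as $\sigma\to0$ for every $\eta>0$. The threshold is thus a property of the dynamics, and no constant amount of Langevin noise lowers it.

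**Theorem 6** (Recovery exponent). *Let $\eta>1/2$, and let $\beta$ be as in (2).*

*(a) For every dataset,*

$$\mathbb E\,d_1(X_s)^2\le\mathbb E\sup_{r\ge s}\|X_r-X_\infty\|^2\le C\sigma_s^{2\beta}.$$

*Almost surely, $d_1(X_s)=o(\sigma_s^\alpha)$ for every $\alpha<\beta$.*

*(b) For every $\alpha>\beta$, there is a compactly supported dataset on $\mathbb R$ with $w=1/2$ for which $\limsup_s d_1(X_s)/\sigma_s^\alpha=\infty$ with positive probability.*

*Proof sketch.* Part (a) is Grönwall's inequality applied to (10). For (b) with $\beta<1$, we let the two classes touch at a point, near which one class has a stretched-exponentially thin tail. The sampler then has a stable self-similar trajectory on which the classifier rejects the target at all small noise levels. See Appendices B.1 and D.2.

For DDPM, the success probability below the threshold can be computed exactly. In the limit of a long horizon it does not depend on the geometry.

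**Proposition 7.** *Let $\kappa=1$ and $0<\eta<1/2$, and let $\mathcal M_1,\mathcal M_2$ be compact and disjoint. Then*

$$\mathbb P\big(d_1(X_s)\to0\big)=\mathbb E\big[q(0,X_0)^{1-2\eta}\big]\longrightarrow w^{1-2\eta}\quad\text{as }T\to\infty.$$

The proof is in Appendix C.2.

### 5.2 Distance to the Target Distribution

Let $\rho_\infty$ be the law of $X_\infty$.

**Theorem 8** (Second threshold).

*(a) If $1/2<\eta<\eta_*$, there is a compactly supported dataset on $\mathbb R$ with $w=1/2$ such that $\rho_\infty(\{0\})>0$ and $\mu_0(\{0\})=0$.*

*(b) If $\eta\ge\eta_*$, then $\rho_\infty\ll\mu_1$ for every dataset. If also $\eta>1/2$, then*

$$\mathrm{KL}(\rho_\infty\|\mu_1)\le\lambda\log\frac1w+(1+\lambda)\varepsilon_T.\tag{12}$$

*(c) The coefficient of $\log(1/w)$ in (12) is optimal. Let $\eta\ge\eta_*$, $\eta>1/2$ and $\eta\ne1$. For every $\lambda'<\lambda$ and every sufficiently large $T$, there is a sequence of datasets on $\mathbb R$ with $w\to0$, $\varepsilon_T\to0$ and $\mathrm{KL}(\rho_\infty\|\mu_1)\ge\lambda'\log(1/w)$.*

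*Proof sketch.* The bound (12) follows from Proposition 4(a). Parts (a) and (c) use the same family of self-similar trajectories as Theorem 6. See Appendices B.1, C.2, D.2 and D.4.

For DDIM, $\lambda=\eta-1$. For DDPM, $\lambda=(\eta-1)^2/(2\eta-1)$.

**Corollary 9.** *(a) The constants $\eta_*$, $\beta$ and $\lambda$ are unchanged under $\kappa\mapsto1/\kappa$ for $\kappa>0$. DDPM has the smallest $\eta_*$ and the largest $\beta$. For each $\eta>1/2$ with $\eta\neq1$, it uniquely minimizes $\lambda$ among the samplers with $\eta_*\le\eta$.*

*(b) Suppose that $\mu_1$ is $m$-strongly log-concave on a linear subspace, and that $\eta\ge\eta_*$ and $\eta>1/2$. Then*

$$\mathcal W_2^2(\rho_\infty,\mu_1)\le\frac2m\Big(\lambda\log\frac1w+(1+\lambda)\varepsilon_T\Big).$$

*Proof.* (a) The constants depend on $\kappa$ only through $\eta_*$, and $\beta$ is nonincreasing in $\eta_*$. The function $\varphi(x)=\sqrt{x(\eta-x)}$ is strictly concave. So $\varphi(\eta_*)+\varphi(1-\eta_*)$, whose square is the denominator in (3), is largest exactly at $\eta_*=1/2$.

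(b) An $m$-strongly log-concave measure satisfies $\mathcal W_2^2(\cdot,\mu_1)\le\frac2m\mathrm{KL}(\cdot\|\mu_1)$ (Otto & Villani, 2000). Apply this on the subspace and use (12). $\square$

*Remark 2.* Part (b) is the counterpart for true guidance of Theorem 11 of Zhan, Li & Sugiyama. It needs no assumption on the other classes beyond a finite second moment, and it vanishes as $\eta\to1$ and $T\to\infty$.

## 6 Extension to Conditions of Probability Zero

For a continuous label, such as an embedding or a measurement, $\mu_1$ can be singular with respect to $\mu_0$. Assumption I then fails. The inclusion $\mathcal M_1\subset\mathcal M_0$ still holds for almost every label, and it is enough for recovery.

**Theorem 10.** *Let $\mu_0$ have a finite second moment, and let $\mathcal M_1$ be compact with $\mathcal M_1\subset\mathcal M_0$. For every $\eta>1/2$ and $\kappa\ge0$, the sampler (1) satisfies $\mathbb E\,d_1(X_s)^2\to0$.*

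The proof is in Appendix B.2. By Theorem 5(b), the constant $1/2$ cannot be lowered.

## 7 Conclusion

With exact scores and in continuous time, the guidance scale has two distribution-free thresholds. Above $1/2$, samples reach the target support. From $\eta_*$ onward, their law is absolutely continuous with respect to the target distribution. The two thresholds coincide only for DDPM.

**Limitations:** We do not treat score estimation error, time-dependent schedules or discretization. Discretization creates its own restrictions at large scales (Zhang, 2026). Our results cover the common choice $\eta>1$, but both transitions lie in $\eta\le1$, where the sampler interpolates between two models. The exponent $\beta$ and the constant $\lambda$ are worst-case values, and particular datasets can behave much better. The constant $C$ in Theorem 6 is not dimension-free.

## A Proof of Lemma 3

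The Gaussian maximizes entropy at a fixed second moment. Since $\mathbb E\|X_S\|^2\le Ce^{CS}$, this gives the upper bound in (9).

For the lower bound, fix $S$. Let $\vartheta$ be a smooth, compactly supported cutoff equal to one on the unit ball. Let $X^n$ solve (1) with drift $F^n=\vartheta(x/n)F$, using the same initial point and Brownian motion. This drift is smooth and compactly supported, and the initial law is Gaussian. Hence $X^n_s$ has a smooth, positive, rapidly decaying density $\rho^n$, and the Fokker–Planck equation gives

$$\frac d{ds}\mathrm H(X_s^n)=\mathbb E\operatorname{div}F^n+\kappa\,\mathbb E\|\sigma\nabla\log\rho^n\|^2.$$

Expanding $\mathbb E\|\sigma\nabla\log\rho^n+\psi\|^2\ge0$ and integrating by parts gives

$$\mathbb E\|\sigma\nabla\log\rho^n\|^2\ge\mathbb E[2\sigma\operatorname{div}\psi-\|\psi\|^2].$$

This proves the lower bound in (9) for $X^n$ and $F^n$.

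By (5), the integrands are bounded by $C_S(1+\|x\|^2)$ uniformly in $n$. The fourth moments of $X^n$ are uniformly bounded on $[0,S]$. With probability tending to one, $X^n$ stays in the ball of radius $n$ and equals $X$ on $[0,S]$. So the integrals converge, and so do the second moments at time $S$. Now

$$\mathrm H(\rho)=-\mathrm{KL}(\rho\|\mathcal N(0,I_D))+\tfrac12\int\|x\|^2d\rho+\tfrac D2\log2\pi,$$

and relative entropy is lower semicontinuous. Therefore $\limsup_n\mathrm H(X_S^n)\le\mathrm H(X_S)$, which proves (9).

The last assertion follows by taking $\psi=0$ and using the formula for $\operatorname{div}F$. $\square$

## B Proofs of the Upper Bounds

### B.1 Theorems 5(a), 6(a) and 8(b) for $\eta>1/2$

We first show that

$$\sigma^2\,\mathbb E\big[\|a_j\|^2+V_j\big]\le C\sigma^{2\beta},\qquad j=0,1.\tag{13}$$

**Case $\eta<\eta_*$.** Here $\beta<1$ and $c>0$ in Proposition 4(b). Since $\ell\ge-\log(1/w)$, we have $\Phi_i\le W+c\log(1/w)$. Grönwall's inequality applied to (10) gives $\mathbb EW\le Ce^{2(1-\beta)s}$.

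Also $-\log(1/w)\le\Phi_1-\Phi_0\le W/c$. So both $\mathbb E\Phi_0$ and $\mathbb E\Phi_1$ are at most $Ce^{2(1-\beta)s}$, and (13) follows from (5).

**Case $\eta\ge\eta_*$.** Proposition 4(a) gives

$$K_s\le\lambda\log(1/w)+(1+\lambda)\varepsilon_T.\tag{14}$$

Since $p_0^\sigma\ge wp_1^\sigma$, we also have $\mathrm{KL}(\rho_s\|p_0^\sigma)\le K_s+\log(1/w)$.

Under $p_j^\sigma$, the variable $\|a_j\|^2+V_j$ is the conditional expectation of $\|\xi\|^2$, where $\xi$ is the standard Gaussian noise. Jensen's inequality gives $\int e^{(\|a_j\|^2+V_j)/4}p_j^\sigma\,dx\le2^{D/2}$. The variational formula for relative entropy then yields

$$\mathbb E[\|a_j\|^2+V_j]\le4\,\mathrm{KL}(\rho_s\|p_j^\sigma)+2D\log2.$$

This proves (13) with $\beta=1$.

**Convergence.** By (13), $\|F(s,X_s)\|_{L^2}\le C\sigma_s^\beta$. Minkowski's and Doob's inequalities give

$$\Big\|\sup_{r\ge s}\|X_r-X_s\|\Big\|_{L^2}\le\int_s^\infty C\sigma_r^\beta\,dr+C\sigma_s\le C\sigma_s^\beta.$$

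So $X_s$ converges almost surely and in $L^2$. By (5) and (13), $\mathbb Ed_1(X_s)^2\to0$, and hence $X_\infty\in\mathcal M_1$. This gives Theorem 5(a) and the moment bound in Theorem 6(a). The almost-sure rate follows from Markov's inequality and the Borel–Cantelli lemma at integer times.

Finally, $\rho_s\to\rho_\infty$ and $p_1^{\sigma_s}\to\mu_1$ weakly. Joint lower semicontinuity of relative entropy turns (14) into (12). $\square$

### B.2 Proof of Theorem 10

Fix $\delta\in(0,1)$. By compactness,

$$c_\delta=-\log\inf_{z\in\mathcal M_1}\mu_0(B(z,\delta))<\infty.$$

Restrict the integral defining $\Phi_0$ to the ball of radius $\delta$ around a nearest point of $\mathcal M_1$. Together with (5), this gives

$$\Phi_0\le\frac{(d_1+\delta)^2}{2\sigma^2}+c_\delta\le(1+\delta)\Phi_1+\delta\sigma^{-2}+c_\delta.\tag{15}$$

When $\ell<0$ we have $\Phi_1<\Phi_0$. Hence $\ell\ge-\delta\Phi_i-\delta\sigma^{-2}-c_\delta$ for both $i=0$ and $i=1$. With $i$, $c$ and $W$ from Proposition 4(b), we obtain

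$$(1-c\delta)\Phi_i\le W+c\delta\sigma^{-2}+cc_\delta.\tag{16}$$

Take $\delta$ so small that $c\delta\le1/2$ and $k=2(1-\beta)/(1-c\delta)\le2-\beta$. Then (10) becomes

$$\mathbb EW(S,X_S)\le C_\delta(1+S)+C\delta\sigma_S^{-2}+k\int_0^S\mathbb EW\,ds,$$

where $C$ does not depend on $\delta$. Since $\sigma_S^{-2}$ grows like $e^{2S}$ and $k\le2-\beta$, Grönwall's inequality gives $\limsup_s\sigma^2\mathbb EW\le C\delta$.

Letting $\delta\to0$ here and in (16), we get $\limsup_s\sigma^2\mathbb EW\le0$ and $\sigma^2\mathbb E\Phi_i\to0$. If $i=0$, we also use $\Phi_1\le\Phi_0+W/c$. In both cases $\mathbb Ed_1^2\le2\sigma^2\mathbb E\Phi_1\to0$. $\square$

## C Weak Guidance

When the supports are compact, (5) and the ball argument behind (15) show that $\sigma^2\Phi_i\to d_i^2/2$ uniformly on compact sets, for $i=0,1,2$.

### C.1 Proof of Theorem 5(b)

Let $G=\sigma^2(\eta\Phi_1+\bar\eta\Phi_0)$. Lemma 1 gives $F=-\theta\nabla G$, $\partial_sG\le0$ and $\Delta G\le D$. Hence $\mathcal LG\le\kappa D\sigma^2$, and

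$$\tilde G_s=G(s,X_s)+\kappa D\sigma_s^2/2$$

is a nonnegative supermartingale. Moreover, $G\ge G_\infty:=\frac12(\eta d_1^2+\bar\eta d_0^2)$, and $G\to G_\infty$ locally uniformly.

We may assume $\delta<(1-2\eta)d_{12}$. Define the open set

$$\mathcal U=\{x:|d_1(x)-\bar\eta d_{12}|+|d_2(x)-\eta d_{12}|<\delta\}.$$

On its closure we have $d_2<d_1$, so $G_\infty=\frac12(\eta d_1^2+\bar\eta d_2^2)$ there.

On the half-plane $d_1+d_2\ge d_{12}$, this strictly convex quadratic has the unique minimizer $(\bar\eta d_{12},\eta d_{12})$. Call its minimum value $G_*$. Then $G_\infty\ge G^\dagger$ on $\partial\mathcal U$ for some $G^\dagger>G_*$. The value $G_*$ is attained at $x_*=\eta z_1+\bar\eta z_2\in\mathcal U$, where $z_1\in\mathcal M_1$ and $z_2\in\mathcal M_2$ form a closest pair.

Fix $G'\in(G_*,G^\dagger)$. Choose a large $s_1$ and a small ball in $\mathcal U$ around $x_*$ such that $\tilde G_{s_1}\le G'$ whenever $X_{s_1}$ lies in the ball. This event has positive probability. Conditionally on it, the maximal inequality bounds the probability of ever reaching $\partial\mathcal U$ by $G'/G^\dagger<1$. $\square$

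### C.2 DDPM at and below the Threshold

Let $\kappa=1$ and $\Theta_s=2\int_0^s\|b\|^2dr$. By (8),

$$d\ell=(1-2\eta)\|b\|^2ds+\sqrt2\,\langle b,dB\rangle.\tag{17}$$

Let $\mathbb P^\eta$ be the path law at scale $\eta$. The drifts at scales $\eta$ and $1$ differ by $2\sigma\bar\eta b$. Stop the path when $\Theta$ reaches $n$. Novikov's condition then holds, so the stopped laws are equivalent. Letting $n\to\infty$ shows that $\mathbb P^\eta$ and $\mathbb P^1$ are equivalent on $\{\Theta_\infty<\infty\}$.

By Appendix B.1, under $\mathbb P^1$ the limit $X_\infty$ exists and its law is absolutely continuous with respect to $\mu_1$. The same therefore holds under $\mathbb P^\eta$ on $\{\Theta_\infty<\infty\}$.

**The case $\eta=1/2$.** By (17), $\ell$ is a continuous local martingale. It is bounded below, so its quadratic variation $\Theta_\infty$ is finite almost surely. This completes the proofs of Theorems 5(a) and 8(b).

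**Proof of Proposition 7.** By (17) and Itô's formula, $q^{1-2\eta}$ is a local martingale. It is bounded, so it is a martingale. For each $r<d_{12}/2$, we have $q\to1$ uniformly on $\{d_1\le r\}$.

On $\{\Theta_\infty<\infty\}$, the path converges to $\mathcal M_1$, and so $q(s,X_s)\to1$. On $\{\Theta_\infty=\infty\}$, the strong law for martingales gives $\ell/\Theta_s\to1/2-\eta>0$. There $q(s,X_s)\to0$, and hence $\liminf_sd_1(X_s)\ge d_{12}/2$.

The limit of the martingale is thus the indicator of $\{d_1(X_s)\to0\}$. Taking expectations gives the formula.

As $T\to\infty$, we have $X_0/\sigma_0^2\to0$ in probability. Since the data are bounded, this gives $q(0,X_0)\to w$ in probability. Bounded convergence finishes the proof. $\square$

## D Extremal Datasets

In this appendix $D=1$. Each dataset has a plain class $\mathsf A$ and a thin class $\mathsf B$, with the following roles.

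- If $\kappa\le1$, the target is $\mu_1=\mathsf A$, and we put $\omega=\bar\eta$.
- If $\kappa>1$, the target is $\mu_1=\mathsf B$, and we put $\omega=\eta$.

The other class is $\mu_2$. Since $m_0=qm_1+(1-q)m_2$, the drift is

$$F=\theta\big(\omega m_{\mathsf B}+(1-\omega)m_{\mathsf A}-x\big)+\theta\bar\eta q\,(m_1-m_2).\tag{18}$$

For a class $\mathsf C$, write $\Lambda_{\mathsf C}=\log\int e^{(xz-z^2/2)/\sigma^2}d\mathsf C(z)$. When $w=1/2$, the log-odds $\log\frac q{1-q}$ equal $\Lambda_{\mu_1}-\Lambda_{\mu_2}$.

### D.1 A Trapping Lemma and a Self-Similar Profile

**Lemma D.1.** *Let $\alpha\in(0,1)$ and $u_s=(X_s-x_*)/\sigma_s^\alpha$. Suppose that, for all $s\ge s_1$, the drift of $u_s$ is nonnegative on $[u_*-2\delta,u_*-\delta]$ and nonpositive on $[u_*+\delta,u_*+2\delta]$. Then with positive probability $|u_s-u_*|<2\delta$ for all $s\ge s_1$.*

*Proof.* The martingale part of $u$ is $M_s=\sqrt{2\kappa}\int_{s_1}^s\sigma_r^{1-\alpha}dB_r$, which has finite total variance. The events $\{|u_{s_1}-u_*|<\delta\}$ and $\{\sup_s|M_s|<\delta/2\}$ are independent, and both have positive probability. Crossing either interval outward requires an increment of $M$ of size at least $\delta$. This is impossible on the intersection of the two events. $\square$

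Fix $\alpha<1$ with $\alpha\ne0$. Put $\zeta=1-\alpha$ and $\gamma=2-2/\alpha$. For $v>0$, define

$$I(v)=\frac{v^\gamma}{|\gamma|},\qquad g(u,v)=uv-\frac{v^2}2-I(v).$$

The function $I$ is convex. The maximizer $v(u)$ of $g(u,\cdot)$ solves $u=v+I'(v)$ and satisfies $0<v'(u)<1$. It is defined for all $u$ if $\alpha>0$, and for $u>0$ if $\alpha<0$. Set

$$\varrho=\frac{\theta\omega}{\kappa+\zeta},\qquad f(u)=(\kappa+\zeta)\big(\varrho v(u)-u\big).$$

Call $\alpha$ *admissible* if $\alpha(1-\varrho)>0$. Note that

$$(\kappa+\zeta)(1-\varrho)=\begin{cases}\zeta+P,&\kappa\le1,\\\zeta-Q,&\kappa>1.\end{cases}\tag{19}$$

We have $\varrho v-u=v\big(\varrho-1+\operatorname{sign}(\alpha)v^{\gamma-2}\big)$. So for admissible $\alpha$, the function $f$ has a unique zero $u_*=\varrho v_*$, where $v_*^{\gamma-2}=|1-\varrho|$. It is positive to the left of $u_*$ and negative to the right.

Using $I(v_*)=(\varrho-1)v_*^2/\gamma$, we obtain

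$$g_*:=g(u_*,v_*)=\frac{v_*^2}{2\zeta}\big(\varrho(1+\zeta)-1\big).$$

Let $\chi=-g_*$ if the target is $\mathsf A$, and let $\chi=g_*$ if the target is $\mathsf B$. This will be the rescaled log-likelihood ratio in favor of the target. Substituting the value of $\varrho$ gives, in both cases,

$$\chi=\frac{v_*^2}{2\zeta(\kappa+\zeta)}\big(\min\{P,Q\}+\zeta\max\{P,Q\}\big).\tag{20}$$

### D.2 Proofs of Theorems 6(b) and 8(a)

If $\beta=1$, take $\mu_1=\mu_2=\delta_0$. Then $X_s/\sigma_s$ is a centered Gaussian with variance at least one, which proves Theorem 6(b).

Now let $1/2<\eta<\eta_*$. Take $\alpha\in(\beta,1)$ close to $\beta$. Then $\zeta<1-\beta$, so $\chi<0$ by (20).

This $\alpha$ is admissible by (19). If $\kappa>1$, this is because $Q<0$. If $\kappa<1$, it is because $0<Q<1$, so that $1-\beta=-P/Q>-P$. Also $u_*>0$, since $\omega>0$.

Choose $\delta>0$ so small that $\mathcal I=[u_*-2\delta,u_*+2\delta]$ lies in $(0,\infty)$ and $|g(u,v(u))-g_*|<|g_*|/2$ on $\mathcal I$. For a mesh $h\in(0,1)$ to be chosen, let $w=1/2$ and

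$$\mathsf A=\mathrm{Unif}[-1,0],\qquad\mathsf B\propto\sum_{n\ge0}e^{-I(z_n)}\delta_{z_n},\qquad z_n=e^{-nh}.$$

Put $x=\sigma^\alpha u$ with $u\in\mathcal I$, and put $N=\sigma^{-2\zeta}$.

**The plain class.** For small $\sigma$ we have $2\log\sigma-3/2\le\Lambda_{\mathsf A}\le0$, where the lower bound comes from integrating over $[-\sigma^2,0]$. Comparison with an exponential distribution gives $|m_{\mathsf A}|\le\sigma^2/x$. Hence $\Lambda_{\mathsf A}=o(N)$ and $m_{\mathsf A}=o(\sigma^\alpha)$.

**The thin class.** In the variable $v=z/\sigma^\alpha$, the posterior weights are proportional to $e^{Ng(u,v)}$ on a geometric grid of ratio $e^h$. Write $\bar g=g(u,v(u))$. Three facts hold uniformly for $u\in\mathcal I$ and small $\sigma$:

- Some grid point has $g\ge\bar g-C_1h$, with $C_1$ independent of $h$.
- Every $v>0$ satisfies $g(u,v)\le\bar g-(v-v(u))^2/2$.
- The grid sum of $(1+v)e^{g(u,v)}$ is bounded by a constant depending on $h$.

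Consequently, the grid points with $(v-v(u))^2\ge4C_1h$ contribute $O(e^{-C_1hN})$ to the posterior mass and to the posterior mean of $v$. For all small $\sigma$, we obtain

$$|\Lambda_{\mathsf B}/N-\bar g|+|m_{\mathsf B}/\sigma^\alpha-v(u)|\le C_2\sqrt h,$$

with $C_2$ independent of $h$.

**Trapping.** Since $\chi<0$, for small $h$ these estimates give $q\le e^{-cN}$ on $\mathcal I$ for some $c>0$. By (18), the drift of $u_s=X_s/\sigma_s^\alpha$ on $\mathcal I$ is

$$\alpha u+\theta(\omega v(u)-u)+O(\sqrt h)+o(1)=f(u)+O(\sqrt h)+o(1).$$

Fix $h$ small enough for Lemma D.1 to apply. Then, with positive probability, $X_s/\sigma_s^\alpha\in\mathcal I$ for all large $s$. On this event $X_\infty=0$. Since $\mu_0(\{0\})=0$, this proves Theorem 8(a).

If the target is $\mathsf A$, then $d_1(X_s)=X_s$ for large $s$ on this event. If the target is $\mathsf B$, the continuous path passes through the midpoint of $[z_{n+1},z_n]$ for every large $n$. At those times $d_1(X_s)=\tanh(h/2)X_s$.

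In both cases $\limsup_sd_1(X_s)/\sigma_s^\alpha>0$. Since $\alpha$ can be arbitrarily close to $\beta$, Theorem 6(b) follows. $\square$

### D.3 Proof of Theorem 5(c)

Let $w=1/2$ and $\mathsf A=\delta_0$. Let $\mathsf B$ have density proportional to $\exp(-(z-1)^{-3}/6)$ on $(1,2]$.

Put $x=\frac12+\sqrt\sigma u$, $z=1+\sqrt\sigma v$ and $N=\sigma^{-3/2}$. The posterior density of $v$ under $\mathsf B$ is proportional to

$$\exp\Big(N\Big[u-\frac v2-\frac1{6v^3}+\sqrt\sigma\,v\Big(u-\frac v2\Big)\Big]\Big).$$

The last term in the bracket tends to zero locally uniformly and is at most $\sqrt\sigma u^2/2$. The remaining terms have their unique maximum $u-2/3$ at $v=1$. Laplace's method gives, locally uniformly in $u$,

$$\Lambda_{\mathsf B}/N\to u-\tfrac23,\qquad m_{\mathsf B}=1+\sqrt\sigma\,(1+o(1)).$$

Also $\Lambda_{\mathsf A}=m_{\mathsf A}=0$.

Let $u_*=\theta/(2\theta-1)$. Then $u_*>2/3$ if $\kappa<1$, and $u_*<2/3$ if $\kappa>1$. With our choice of target, $q$ is therefore exponentially small in $N$ near $u_*$. By (18) with $\omega=1/2$, the drift of $u_s=(X_s-\frac12)/\sqrt{\sigma_s}$ near $u_*$ is

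$$\frac u2+\theta\Big(\frac12-u\Big)+o(1)=-\Big(\theta-\frac12\Big)(u-u_*)+o(1).$$

By Lemma D.1, $X_s\to1/2$ with positive probability. $\square$

### D.4 Proof of Theorem 8(c)

Fix an admissible $\alpha$. Here $P,Q\ge0$ and $P+Q>0$, so $\chi>0$ by (20). By (19), admissible values $\alpha<0$ occur only when the target is $\mathsf B$.

**Step 1: The datasets.** Let $J=(0,1]$ if $\alpha>0$, and let $J=[1,\infty)$ if $\alpha<0$. In both cases $I$ is minimized on $J$ at $1$, and $|I'|\ge1$ on $J$.

For a large parameter $N$, let $Z_N$ have density proportional to $e^{-NI}$ on $J$. Put $R=e^T\sqrt N$, and let $\xi\sim\mathcal N(0,1)$ be independent of $Z_N$. Let $\mathsf A$ be the law of $\xi$, and let $\mathsf B$ be the law of $RZ_N+\xi$. The weight $w$ is chosen in Step 3.

Put $x^\circ=0$ if the target is $\mathsf A$, and $x^\circ=1$ otherwise. The actual dataset is the translate of these classes by $-Rx^\circ$. Equivalently, we keep the classes and center $X_0$ at $Rx^\circ$.

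If the target is $\mathsf A$, then $\varepsilon_T=0$. If it is $\mathsf B$, convexity of relative entropy gives

$$\varepsilon_T\le\tfrac N2\,\mathbb E(Z_N-1)^2\le\tfrac1N,$$

because $|Z_N-1|$ is stochastically dominated by an exponential variable of rate $N$.

Change time by $1+\sigma^2=e^{2(T-t)}$ for $t\in[0,T]$, and put $Y_t=X/R$. Then $Y_0\sim\mathcal N(x^\circ,1/N)$, and

$$dY_t=\theta\big(\omega\hat z_N-Y_t+O(q|\hat z_N|)\big)dt+\sqrt{2\kappa/N}\,e^{-t}dB_t.\tag{21}$$

Here $\hat z_N(t,x)$ is the mean of the density on $J$ proportional to $\exp\big(-N[e^{2t}(x-z)^2/2+I(z)]\big)$.

By Laplace's method, $\hat z_N$ converges locally uniformly to the minimizer $z(t,x)$ of the bracket on $J$. This minimizer is $1$-Lipschitz in $x$. Likewise, the noisy class densities in the variable $x$ are $e^{-N\phi+o(N)}$ locally uniformly, with

$$\phi_{\mathsf A}=\frac{e^{2t}x^2}2,\qquad\phi_{\mathsf B}=\min_{z\in J}\Big[\frac{e^{2t}(x-z)^2}2+I(z)\Big]-I(1).$$

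**Step 2: The limiting path.** Let $x_t$ solve $\dot x=\theta(\omega z(t,x)-x)$ with $x_0=x^\circ$. This path does not depend on $T$. The variable $u_t=e^{\alpha t}x_t$ satisfies

$$\dot u=(\kappa+\zeta)\big(\varrho\,\bar v_t(u)-u\big),$$

where $\bar v_t(u)$ is $v(u)$ clipped to the interval $e^{\alpha t}J$. We claim that $u_t\to u_*$.

If $\alpha>0$, the right side has slope at most $-(\kappa+\zeta)(1-\max\{\varrho,0\})<0$ in $u$. It vanishes at $u_*$ for large $t$, so the claim follows.

If $\alpha<0$, then $u_0=1$ and the right side is at least $f(u)$. For large $t$, it equals $f(u)$ on $[u_*/2,\infty)$. The claim follows from the sign of $f$.

Along the path we therefore have, as $t\to\infty$,

$$\phi_{\mathsf A}=e^{2\zeta t}\big(u_*^2/2+o(1)\big),\qquad\phi_{\mathsf A}-\phi_{\mathsf B}=e^{2\zeta t}\big(g_*+o(1)\big).\tag{22}$$

**Step 3: The relative entropy.** Put $w=e^{-NL_T}$, where

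$$L_T=1+\max_{t\le T}|\phi_{\mathsf A}-\phi_{\mathsf B}|(t,x_t).$$

By (22), $L_T=e^{2\zeta T}(\chi+o(1))$ as $T\to\infty$.

Fix $T$. For large $N$, we have $q\le e^{-N/2}$ in a fixed tube around the path. Grönwall's inequality applied to (21) shows that $Y_T\to x_T$ in probability as $N\to\infty$.

For every event $E$,

$$\mathrm{KL}(\rho_\infty\|\mu_1)\ge\rho_\infty(E)\log\frac1{\mu_1(E)}-\log2.$$

Take $E=\{|X/R-x_T|<\delta\}$. Let $N\to\infty$ and then $\delta\to0$ to obtain

$$\liminf_{N\to\infty}\frac{\mathrm{KL}(\rho_\infty\|\mu_1)}{\log(1/w)}\ge\frac{\phi_{\mathrm{target}}(T,x_T)}{L_T}.$$

By (22), the right side tends to a limit $\Gamma$ as $T\to\infty$. This limit is $u_*^2/(2\chi)$ if the target is $\mathsf A$, and $u_*^2/(2\chi)-1$ if the target is $\mathsf B$.

**Step 4: Optimizing the profile.** It remains to show that $\Gamma$ can be made arbitrarily close to $\lambda$.

Suppose that $\kappa\le1$. By (19), every $\zeta\in(0,1)$ is admissible. By (20),

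$$\Gamma=\frac{\theta^2\bar\eta^2\zeta}{(\kappa+\zeta)(P+Q\zeta)}.$$

As $\zeta\to\sqrt{\kappa P/Q}\in[0,1]$, this tends to $\theta^2\bar\eta^2/(\sqrt{\kappa Q}+\sqrt P)^2=\lambda$.

Suppose that $\kappa>1$. By (19), the admissible $\zeta$ are those strictly between $1$ and $Q$, and $Q\ne1$ because $\eta\ne1$. By (20),

$$1+\Gamma=\frac{\theta^2\eta^2\zeta}{(\kappa+\zeta)(Q+P\zeta)}.$$

Put $\zeta_*=\sqrt{\kappa Q/P}$. Since $P=Q+\kappa-1$, we have

$$\zeta_*^2-1=\frac{(\kappa-1)(Q-1)}P,\qquad\zeta_*^2-Q^2=\frac{Q(1-Q)(\kappa+Q)}P.$$

So $\zeta_*$ lies in the closure of the admissible interval. As $\zeta\to\zeta_*$, the identities (4) give

$$1+\Gamma\to\frac{\theta^2\eta^2}{(\sqrt{\kappa P}+\sqrt Q)^2}=\frac{(\sqrt{\kappa P}-\sqrt Q)^2}{(\kappa-1)^2}=1+\frac{(\sqrt{\kappa Q}-\sqrt P)^2}{(\kappa-1)^2}=1+\lambda.$$

Given $\lambda'<\lambda$, choose $\zeta$ with $\Gamma>\lambda'$. Then take $T$ large and let $N\to\infty$. This proves Theorem 8(c). $\square$
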